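\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Achievability Proof for Single-Server Pliable Private Information Retrieval with Identifiable Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Pliable Private Information Retrieval with Identifiable Side Information (PPIR-ISI), a server holds $\Gamma$ classes of messages. A user who already has $k_i$ messages of Class $i$ seeks one more message from a class that must stay secret. The user knows the positions of its messages only in the first $\eta$ classes. Rayer, Rajput and Rajan used MDS codes to achieve the rate $1/((k_{un}+1)(\Gamma-\eta+1))$, where $k_{un}=\max_{i>\eta}k_i$, under two conditions on the parameters. We give a short proof of their theorem in which the server sends one sum and a fixed list of uncoded messages. The side information is taken to be uniformly distributed, as in the underlying model of Obead, Lin and Rosnes; without some assumption on its distribution the theorem is false. The scheme works over every finite field and achieves the rate $1/(1+\sum_{i>\eta}(k_i+1))$, which is never lower and is higher whenever $k_{un}\geq 1$. Its only conditions on the parameters are that the user lacks a message of every class and has a message of each of the first $\eta$ classes. The same idea proves their multi-user theorem when the joint distribution of the side information is invariant under relabelling within classes.
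\end{abstract}

\section{Introduction}
A user of a content library may want any new item of a certain type without disclosing that type to the provider. Pliable Private Information Retrieval (PPIR) models this situation by grouping the stored messages into classes and protecting the index of the desired class. Messages that the user already has, called side information, have two opposite effects on the download. They can be cancelled from a coded answer, but they can also make a downloaded message useless. Which effect prevails depends on whether the user can name these messages in its query.

\subsection{Prior Work}
Private information retrieval is due to Chor et al. \cite{CGKS}, and its pliable version to Obead and Kliewer \cite{OK}. Obead, Lin and Rosnes \cite{OLR} added side information to single-server PPIR, mainly for a user who cannot identify any of it. One branch of their scheme sends $k+1$ uncoded messages from a class in which the user has $k$, a device from the pliable index coding of Brahma and Fragouli \cite{BF}. For a user who can identify all of its side information, the discussion after \cite[Remark 2]{OLR} sketches a rate-one scheme that returns a parity of one message from each class. Hiding a wanted message in a sum with known messages goes back at least to the Partition and Code scheme of Kadhe et al. \cite{KGHRS}.

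Rayer, Rajput and Rajan \cite{RRR} introduced the intermediate problem, PPIR with Identifiable Side Information (PPIR-ISI), in which $\eta$ of the $\Gamma$ classes are identifiable. Their main result \cite[Theorem 1]{RRR} is an achievable rate. Its proof, the only one we know of, uses a sequence of queries. Each query names one message from every class and is answered with the parities of a $[2\Gamma-\eta+1,\Gamma]$ maximum distance separable (MDS) code. Two separate procedures, for identifiable and unidentifiable demands, schedule known and unknown indices across the queries. Privacy is argued from the absence of repeated indices, and the distribution of the queries is not computed.

\subsection{Contributions and organization}
We observe that the two kinds of classes never have to be coded together. One sum serves all the identifiable classes, and uncoded messages serve the others. Both ingredients are in \cite{OLR}. Our contribution is to show that using them side by side is private for uniform side information and already gives the theorem of \cite{RRR}. This removes the MDS code, the restriction that it places on the field, the sequence of queries and the scheduling of indices. Decoding is a subtraction or a comparison, and privacy is a one-line computation. No earlier result is used in the proofs.

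Section II fixes the model. Section III proves the main theorem, with weaker conditions on the parameters and a rate at least as high. Section IV treats several users, and Section V concludes.

\section{System Model and Problem Setting}
\subsection{System Model}
Write $[n]=\{1,\ldots,n\}$. The server stores $\Gamma\geq2$ disjoint classes. Class $i$ consists of the messages $W_{i,1},\ldots,W_{i,\mu_i}$, and the second subscript is called the subclass index. The messages are independent and uniform in $\mathbb{F}_q^L$, and $W$ denotes the collection of all of them. The side information $S$ contains $k_i$ messages of Class $i$, whose subclass indices form the set $I_{S_i}\subseteq[\mu_i]$.

\subsection{Problem Setting}
The user knows the class sizes, and the content and class of each message in $S$. Class $i$ is \textbf{identifiable} if the user also knows $I_{S_i}$, together with the index of each of these messages. It is \textbf{unidentifiable} if the user knows none of these indices. We number the classes so that the identifiable ones are $1,\ldots,\eta$, where $1\leq\eta\leq\Gamma$. Put $k_{un}=\max_{i>\eta}k_i$, with $k_{un}=0$ if $\eta=\Gamma$.

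The numbers $\eta$, $\mu_i$ and $k_i$ are fixed parameters. The desired class $v$ takes each value in $[\Gamma]$ with positive probability. The side information is \emph{uniform}: each $I_{S_i}$ is a uniformly random $k_i$-subset of $[\mu_i]$, and these sets, $v$ and $W$ are mutually independent. This is the distribution of side information in \cite[Section II-B]{OLR}, on whose model \cite{RRR} builds. No distribution is specified in \cite{RRR} itself, but Remark \ref{prior} shows that its theorem needs one.

The user forms a query $Q$ from $v$, the sets $I_{S_1},\ldots,I_{S_\eta}$ and private randomness. The server returns an answer $A$, which is a function of $(Q,W)$. There are two requirements.

\noindent\textbf{Recovery:} From $A$ and what it already knows, the user computes without error a new message of Class $v$, that is, some $W_{v,n}$ with $n\notin I_{S_v}$.

\noindent\textbf{Privacy:} The view of the server is independent of $v$:
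\begin{equation}\label{PC}
I(v;A,Q,W)=0.
\end{equation}

\noindent\textbf{Definition 1}: A scheme that meets both requirements with an answer of $D$ symbols of $\mathbb{F}_q$ achieves the rate $L/D$.

\section{Main Results}
The conditions of \cite[Theorem 1]{RRR} are
\begin{equation}\label{cond}
\begin{aligned}
k_i&>k_{un} &&\text{for all } i\in[\eta],\\
\mu_i-k_i&\geq\left\lceil\frac{k_{un}+1}{\eta}\right\rceil &&\text{for all } i\in[\Gamma].
\end{aligned}
\end{equation}
That theorem is the last assertion of the following one.

\begin{theorem}\label{main}
Consider the single-server PPIR-ISI problem with uniform side information. Suppose that $k_i\geq1$ for all $i\in[\eta]$ and $k_i<\mu_i$ for all $i\in[\Gamma]$. Then, for every field $\mathbb{F}_q$ and every $L$, the rate
\begin{equation}\label{new}
R=\frac{1}{1+\sum_{i=\eta+1}^{\Gamma}(k_i+1)}
\end{equation}
is achievable. In particular, whenever \eqref{cond} holds, so is the rate
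\begin{equation}\label{old}
R_{PPIR-ISI}=\frac{1}{(k_{un}+1)(\Gamma-\eta+1)}.
\end{equation}
\end{theorem}

\subsection{Achievability of Theorem \ref{main}}
Independently for each $i\in[\eta]$, the user draws $\beta_i$ uniformly from the nonempty set
\begin{equation}\label{T}
T_i=\begin{cases}
[\mu_i]\setminus I_{S_i}, & i=v,\\
I_{S_i}, & i\neq v.
\end{cases}
\end{equation}
It sends $Q=(\beta_1,\ldots,\beta_\eta)$, along with the constants $k_{\eta+1},\ldots,k_\Gamma$. The answer consists of the sum
\[
X=W_{1,\beta_1}+\cdots+W_{\eta,\beta_\eta}
\]
and the uncoded messages $W_{i,1},\ldots,W_{i,k_i+1}$ for each $i>\eta$.

The rate is therefore \eqref{new}. The conditions \eqref{cond} imply $k_i\geq 1$ for $i\in[\eta]$ and $k_i<\mu_i$ for $i\in[\Gamma]$. Moreover,
\begin{equation}\label{count}
\begin{aligned}
1+\sum_{i>\eta}(k_i+1)&\leq1+(\Gamma-\eta)(k_{un}+1)\\
&=(k_{un}+1)(\Gamma-\eta+1)-k_{un}.
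\end{aligned}
\end{equation}
So \eqref{new} is at least \eqref{old}, and padding the answer with zeros gives \eqref{old} exactly.

\begin{proof}[\textbf{Proof of correctness}]
If $v\leq\eta$, the user has every term of $X$ except the new message $W_{v,\beta_v}$, which it finds by subtraction.

If $v>\eta$, the user receives $k_v+1$ messages of Class $v$ and has only $k_v$, so one of them is new. To find one without knowing $I_{S_v}$, it takes a value that occurs more often among the $k_v+1$ received messages than among its own $k_v$. The received messages with that value cannot all belong to $S$.
\end{proof}

\begin{proof}[\textbf{Proof of privacy}]
Condition on any value of $v$. The complement of a uniformly random subset is again uniform, so $T_i$ is a uniformly random subset of $[\mu_i]$ of some fixed size $t_i\geq1$. For every $b\in[\mu_i]$,
\[
\Pr(\beta_i=b\mid v)=\Pr(b\in T_i\mid v)\cdot\frac1{t_i}
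=\frac{t_i}{\mu_i}\cdot\frac1{t_i}=\frac1{\mu_i}.
\]
The sets and the draws are independent across classes, so $Q$ is uniform on $[\mu_1]\times\cdots\times[\mu_\eta]$ for every $v$. Since $W$ is independent of $(v,Q)$ and $A$ is a function of $(Q,W)$, we get $I(v;A,Q,W)=I(v;Q)=0$.
\end{proof}

This completes the proof of Theorem \ref{main}. The next two remarks concern the model and are not part of the proof.

\begin{remark}\label{prior}
The rate \eqref{old} is not achievable for arbitrary distributions of the side information. Take $\eta=\Gamma$, $\mu_i=2$ and $k_i=1$, so that \eqref{cond} holds and \eqref{old} equals $1$. Suppose that $I_{S_i}=\{1\}$ for all $i$ with probability one. By \eqref{PC}, a query that can occur for one desired class can occur for all of them. Its answer and $S$ must then determine all the messages $W_{1,2},\ldots,W_{\Gamma,2}$. Hence $D\geq\Gamma L$ for every scheme.
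\end{remark}

\begin{remark}
As in \cite{RRR}, the privacy constraint protects the desired class and not the side information. Our query also discloses which classes are identifiable and the numbers $k_i$ for $i>\eta$. These are fixed parameters, so they do not affect \eqref{PC}.
\end{remark}

\begin{example}\label{ex}
We use the parameters of \cite[Example 3]{RRR}: $\Gamma=6$, $\eta=3$, class sizes $(9,9,10,6,7,8)$, $k_4=k_5=k_6=2$, and
\[
I_{S_1}=\{2,3,4,7\},\ I_{S_2}=\{1,3,4,8\},\ I_{S_3}=\{1,5,7\}.
\]
The answer is $X$ together with the first three messages of each of Classes $4$, $5$ and $6$.

\noindent\textbf{Case 1}: For $v=3$, one possible query is $(2,3,4)$. The user computes the new message $W_{3,4}=X-W_{1,2}-W_{2,3}$.

\noindent\textbf{Case 2}: For $v=4$, one possible query is $(7,1,5)$. The user ignores $X$ and compares $W_{4,1},W_{4,2},W_{4,3}$ with its own two messages of Class $4$.
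\end{example}

\textbf{Note:} The rate in Example \ref{ex} is $1/10$, while \eqref{old} gives $1/12$. By \eqref{count}, the download is always at least $k_{un}$ messages smaller than that of \cite{RRR}.

\section{Single-Server PPIR-ISI with Multiple Users}
Now $U$ cooperating users send a joint query and receive a common answer. Classes $1,\ldots,\eta$ are identifiable for all of them. User $u$ has $k_i^u$ messages of Class $i$, with index set $I_{S_i^u}$, and must recover a new message of Class $v_u$. Privacy is \eqref{PC} with $v=(v_1,\ldots,v_U)$, and the rate is again $L/D$. Put $\bar k_i=\max_u k_i^u$ and $k_{un}=\max_{i>\eta}\bar k_i$, with $k_{un}=0$ if $\eta=\Gamma$.

We assume that the side information is \emph{symmetric}. This means that the family $J=(I_{S_i^u})_{i,u}$, the vector $v$ and $W$ are independent, and that the distribution of $J$ is invariant under the group $G$ of all relabellings of the subclass indices within each class. Users with independent uniform side information are one example, but the users may also be correlated.

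The conditions imposed for \cite[Theorem 5]{RRR} are that, for all $u\in[U]$,
\begin{equation}\label{condU}
\begin{aligned}
U&\leq k_{un}+1,\\
k_i^u&>k_{un} &&\text{for all } i\in[\eta],\\
\mu_i-k_i^u&\geq k_{un}+1 &&\text{for all } i\in[\Gamma].
\end{aligned}
\end{equation}
Its conclusion is the last assertion below.

\begin{theorem}\label{multi}
Consider $U$ users with symmetric side information. Suppose that, for every $u$, we have $U\leq k_i^u\leq\mu_i-U$ for $i\leq\eta$ and $k_i^u<\mu_i$ for $i>\eta$. Then, for every field $\mathbb{F}_q$ and every $L$, the rate
\begin{equation}\label{newU}
R=\frac{1}{U+\sum_{i=\eta+1}^{\Gamma}(\bar k_i+1)}
\end{equation}
is achievable. In particular, whenever \eqref{condU} holds, so is the rate
\begin{equation}\label{oldU}
\frac{1}{(k_{un}+1)\left(\Gamma-\left\lceil\frac{\eta-1}{U}\right\rceil\right)}.
\end{equation}
\end{theorem}

\subsection{Achievability of Theorem \ref{multi}}
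Define $T_i^u$ by \eqref{T}, using $v_u$ and $I_{S_i^u}$. The users act in the order $u=1,\ldots,U$ and, as in \cite{RRR}, avoid repeating an index. For each $i\in[\eta]$, User $u$ uses fresh randomness to draw $\beta_i^u$ uniformly from
\[
T_i^u\setminus\{\beta_i^1,\ldots,\beta_i^{u-1}\}.
\]
This set is nonempty because $|T_i^u|\geq U$. The query is the array $Q=(\beta_i^u)_{i,u}$, sent along with the constants $\bar k_i$ for $i>\eta$. The answer consists of the $U$ sums $X_u=\sum_{i\leq\eta}W_{i,\beta_i^u}$ and the first $\bar k_i+1$ messages of each Class $i>\eta$.

The rate is \eqref{newU}. The conditions \eqref{condU} imply the stated bounds on $k_i^u$, and they give
\begin{align*}
U+\sum_{i>\eta}(\bar k_i+1)&\leq(k_{un}+1)(\Gamma-\eta+1)\\
&\leq(k_{un}+1)\left(\Gamma-\left\lceil\tfrac{\eta-1}{U}\right\rceil\right).
\end{align*}
Padding then gives \eqref{oldU}.

\begin{proof}[\textbf{Proof of correctness}]
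User $u$ decodes as in Section III. It uses $X_u$ if $v_u\leq\eta$, and the first $k_{v_u}^u+1$ messages of Class $v_u$ otherwise.
\end{proof}

\begin{proof}[\textbf{Proof of privacy}]
Fix $v$ and $\pi\in G$. The drawing rule commutes with relabelling, so for every array $b$ and every possible value $s$ of $J$,
\[
\Pr(Q=\pi b\mid J=\pi s,v)=\Pr(Q=b\mid J=s,v).
\]
Multiply by $\Pr(J=\pi s)=\Pr(J=s)$ and sum over $s$ to get $\Pr(Q=\pi b\mid v)=\Pr(Q=b\mid v)$. The query always has $U$ distinct entries in each identifiable class, and $G$ acts transitively on such arrays. Thus $Q$ is uniform on them for every $v$. As before, $I(v;A,Q,W)=I(v;Q)=0$.
\end{proof}

\textbf{Note:} In \cite[Example 5]{RRR} there are two users and two unidentifiable classes, each with $\bar k_i=3$. The rate \eqref{newU} is $1/10$, while \eqref{oldU} gives $1/20$.

\section{Conclusion}
For uniform side information, the PPIR-ISI theorem of \cite{RRR} follows from one sum and the pigeonhole principle. For symmetric side information, its multi-user version follows with one sum per user. We do not claim that the rates obtained here are optimal, and two questions remain:
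\begin{itemize}
\item What is the capacity of single-user PPIR-ISI when only the desired class is protected?
\item When can several users share sums, so that the term $U$ in \eqref{newU} is reduced?
\end{itemize}

\end{document}
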